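# When is the equidistant grid a minimax design for stationary processes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golubev and Krymova showed that a stationary process with $\mathbf E[f^{(m)}]^2\le L$ can be recovered from a grid of step $h$ with minimax error $\frac L2(h/\pi)^{2m}$, averaged over one cell. We determine when another design with the same number of points does better. For $m=1$ none does: every design has a window of length $h$ on which the minimax error is at least this large. The grid is also optimal among all designs for the largest pointwise error. For the error averaged over the whole interval, we prove optimality among designs whose points are at least $h/2$ apart. These lower bounds hold for every sample size and are attained asymptotically. For every integer $m\ge2$ the grid is not asymptotically optimal: an arbitrarily small perturbation of its nodes reduces all three errors by a constant factor.

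## 1. Introduction

We study the choice of the points $X_k$ when a stationary Gaussian process $f$ is to be recovered from the values $Y_k=f(X_k)$. The covariance is unknown, and the only information is that $\mathbf E[f^{(m)}(x)]^2\le L$ for a given integer $m\ge1$.

For the grid $X_k=kh$, Golubev and Krymova [3, Theorem 3], [4] proved that the minimax squared error, averaged over an interval of length $h$, equals

$$r_h=\frac L2\Big(\frac h\pi\Big)^{2m}.$$

Zaytsev and Burnaev [9] extended the case $m=1$ to rectangular grids in several dimensions and optimized their steps. These results do not cover irregular designs. Optimality of regular designs is known for particular covariances and parametric families, see [7] and [2]. The eigenvalue bound of Micchelli and Wahba [5] applies to all designs, but with a flat spectrum it gives only $\frac89r_h$ for $m=1$.

Our aim is to decide whether $r_h$ remains the minimax error when the design is free. For the average error on the worst window of length $h$, the answer is yes if and only if $m=1$ (Theorems 2 and 4). The same holds for the largest pointwise error, with $2r_h$ in place of $r_h$. For the error averaged over the whole interval, the same dichotomy holds among designs with spacings at least $h/2$ (Theorems 3 and 4).

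## 2. Risks of a design

Let $\mathscr F(m,L)$ be the class of real centred stationary Gaussian processes with

$$\mathbf Ef(x)f(0)=\int e^{i\omega x}S(d\omega),\qquad \int\omega^{2m}S(d\omega)\le L.$$

Fix an interval $[0,T]$. A design $X$ is any set of $n$ real points, which need not lie in $[0,T]$. We put $h=T/n$. For a measurable estimate $\bar f$, linear or not, write

$$\sigma^2(x)=\mathbf E[f(x)-\bar f(x,Y)]^2.$$

We consider three risks:

$$r^{cell}(X)=\inf_{\bar f}\sup_{f\in\mathscr F(m,L)}\ \sup_{y\in[0,T]}\frac1h\int_{y-h/2}^{y+h/2}\sigma^2(x)\,dx,$$

$$r^{max}(X)=\inf_{\bar f}\sup_{f\in\mathscr F(m,L)}\ \sup_{x\in[0,T]}\sigma^2(x),$$

$$r^{mean}(X)=\inf_{\bar f}\sup_{f\in\mathscr F(m,L)}\frac1T\int_0^T\sigma^2(x)\,dx.$$

The same notation is used when $f$ is observed on the periodic set $X+T\mathbb Z$.

By scaling, **all proofs take $h=\pi$ and $L=1$**, so that $T=\pi n$ and $r_h=1/2$. A linear estimate $\sum_kw_k(x)Y_k$ with real weights has

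$$\sigma^2(x)=\int|e_x(\omega)|^2S(d\omega),\qquad e_x(\omega)=e^{i\omega x}-\sum_kw_k(x)e^{i\omega X_k}.\tag{1}$$

Hence $|e_x(\omega)|\le c\,\omega^m$ for all $\omega\ge0$ implies $\sigma(x)\le c$ on the whole class. For a fixed Gaussian process, the best estimate is a mean-square limit of finite linear combinations of the data. A lower bound for such combinations therefore holds for all estimates.

## 3. Interpolation on the equidistant grid

We begin with a pointwise form of the theorem of Golubev and Krymova. Averaging it over a cell gives their formula. As in [3], the kernel shares each frequency between two aliases.

**Theorem 1** *Let $X_k=kh$, $k\in\mathbb Z$, and $m\ge1$. For every $x$,*

$$\inf_{\bar f}\sup_{f\in\mathscr F(m,L)}\sigma^2(x)=2r_h\sin^2\frac{\pi x}{h},$$

*and one linear estimate attains this value for all $x$.*

*Proof.* For the lower bound take $f(x)=\zeta_1\cos x+\zeta_2\sin x$ with independent standard Gaussian $\zeta_1,\zeta_2$. The data do not depend on $\zeta_2$.

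For the upper bound, let $a:[0,2]\to[0,1]$ satisfy $a(0)=0$ and $a(u)+a(2-u)=1$. Put

$$\hat K(\omega)=[1-a(|\omega|)]\mathbf 1\{|\omega|\le2\},\qquad K(x)=\frac12\int\hat K(\omega)e^{i\omega x}d\omega,$$

and use the weights $K(x-\pi k)$. For the choices of $a$ below, $K(x)=O(x^{-2})$, and Poisson's formula gives

$$\sum_kK(x-\pi k)e^{i\omega\pi k}=\sum_j\hat K(\omega+2j)e^{i(\omega+2j)x}.\tag{2}$$

We have $\sum_j\hat K(\omega+2j)=1$ and $|1-e^{2ijx}|\le2|j||\sin x|$. Therefore

$$|e_x(\omega)|\le\beta(\omega)|\sin x|,\qquad \beta(2l+u)=2l+2a(u),\tag{3}$$

where $l=0,1,\dots$ and $u\in[0,2]$.

For $m=1$ take $a(u)=u/2$. Then $K(x)=\sin^2x/x^2$ and $\beta(\omega)=\omega$.

For $m\ge2$ start from $a_0(u)=\min\{1,\frac12[1+m(u-1)]_+\}$. By strict convexity, $2a_0(u)<u^m$ for $u>0$, $u\ne1$. Let $a$ be the convolution of $a_0$ with a sufficiently narrow smooth even probability density. This changes $a_0$ only near the points $1\pm1/m$ and preserves the strict inequality. Then $K$ is a Schwartz function, and $\beta$ has the following properties:

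- $\beta(\omega)=0$ near $0$, and $\beta(\omega)=1+m(\omega-1)$ near $1$;
- $\beta(\omega)<\omega^m$ for $\omega>0$, $\omega\ne1$;
- $\beta(\omega)\le\omega+2$.

In both cases $\beta(\omega)\le\omega^m$, so $\sigma(x)\le|\sin x|$. $\square$

We next show how to pass to perturbed and finite designs. Let $|X_k-\pi k|\le\delta\le1$ for $k\in\mathbb Z$. Suppose that real weights $w_k(x)$ satisfy

$$|w_k(x)|\le C_w(1+|x-\pi k|)^{-m-2},\qquad\sum_kw_k(x)p(\pi k)=p(x)\tag{4}$$

for all polynomials $p$ of degree less than $m$. The weights $K(x-\pi k)$ satisfy (4) when $a$ is smooth and vanishes near $0$, as one sees by differentiating (2) at $\omega=0$.

Let $P_x$ be polynomial interpolation at $X_j,\dots,X_{j+m-1}$, where $j=\lfloor x/\pi\rfloor$. Define

$$\bar f(x,Y)=P_xf(x)+\sum_kw_k(x)\big[Y_k-P_xf(X_k)\big].\tag{5}$$

**Lemma 1** *(i) Let $e_x^0$ be the function (1) for the weights $w_k$ on the grid $\pi\mathbb Z$, and let $\rho=e^{i\omega\cdot}-P_xe^{i\omega\cdot}$. The estimate (5) has $e_x=e^0_x-\Delta(w)$, where*

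$$\Delta(w)=\sum_kw_k(x)[\rho(X_k)-\rho(\pi k)],\qquad|\Delta(w)|\le C(m)C_w\,\delta\,|\omega|^m.$$

*(ii) Let $N_n=\lfloor\sqrt n\rfloor$ and $\lambda_n=n/(n-2N_n)$. Let $X^n$ consist of the points $\lambda_nX_k$ with $-N_n\le k<n-N_n$. If (5) satisfies $\sigma(x)\le c_1|\sin x|+c_2$ for all $x$ on the whole class, then*

$$\limsup_n r^{max}(X^n)\le(c_1+c_2)^2,$$

*and the upper limits of $r^{cell}(X^n)$ and $r^{mean}(X^n)$ are at most $(c_1/\sqrt2+c_2)^2$.*

*Proof.* We have $|\rho^{(m)}|=|\omega|^m$. By Rolle's theorem, each derivative of order less than $m$ of $\operatorname{Re}\rho$ and of $\operatorname{Im}\rho$ vanishes within distance $\pi m+1$ of $x$. Thus

$$|\rho(t)|+|\rho'(t)|\le C(m)|\omega|^m(1+|t-x|)^m.\tag{6}$$

By (5), $e_x=\rho(x)-\sum w_k\rho(X_k)$. By (4), $e_x^0=\rho(x)-\sum w_k\rho(\pi k)$. This proves (i).

By (4) and (6), deleting the terms with $|k-x/\pi|>N_n/2$ from (5) changes $\sigma(x)$ by $O(1/N_n)$, uniformly in $x$ and $f$. Dilate the resulting estimate by $\lambda_n$. For large $n$ and $x\in[-\pi/2,\pi n+\pi/2]$, it uses only points of $X^n$ and satisfies

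$$\sigma(x)\le\lambda_n^m\big(c_1|\sin(x/\lambda_n)|+c_2+o(1)\big).$$

Since $\lambda_n\to1$, statement (ii) follows from Minkowski's inequality. $\square$

## 4. Minimax design for processes with one derivative

The following theorem is the main result. It makes no assumption on the design.

**Theorem 2** *Let $m=1$. For every $n\ge1$ and every design $X$ of $n$ points,*

$$r^{cell}(X)\ge\frac L2\Big(\frac h\pi\Big)^2,\qquad r^{max}(X)\ge L\Big(\frac h\pi\Big)^2.$$

*Both inequalities remain true when $f$ is observed on all of $X+T\mathbb Z$. In that case each of them is an equality if and only if $X+T\mathbb Z$ is an equidistant grid of step $h$. For finite designs,*

$$\lim_{n\to\infty}n^2\inf_Xr^{cell}(X)=\frac{LT^2}{2\pi^2},\qquad\lim_{n\to\infty}n^2\inf_Xr^{max}(X)=\frac{LT^2}{\pi^2},$$

*and equidistant designs attain these limits.*

The proof compares a trigonometric polynomial with a cosine near its maximum. This classical device goes back to M. Riesz [6], see also [1]. We combine it with an exact formula for the norm associated with the spectral density $1/|\omega|$.

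*Proof.* Put

$$q(x)=c_0\prod_{k=1}^n\sin\frac{x-X_k}{n}.$$

This is a real trigonometric sum with frequencies in $[-1,1]$. It vanishes on $X+T\mathbb Z$, and $|q|$ has period $T$. Choose $c_0$ and $x_0\in[0,T]$ so that $q(x_0)=\max|q|=1$, and move the origin to $x_0$. Define

$$\kappa=\sum_{k\ne0}\frac{1-q^2(\pi k)}{(\pi|k|+\pi/2)^2}\ge0.$$

For $\varepsilon>0$, let $f$ have the spectral density

$$F(\omega)=\frac{\mathbf 1\{|\omega|\le2\}}{4(|\omega|+\varepsilon)}.$$

Then $f\in\mathscr F(1,1)$. We shall prove that every estimate based on $X+T\mathbb Z$ satisfies

$$\frac{\sigma^2(t)+\sigma^2(-t)}2\ge(1+\kappa)\cos^2t-2\varepsilon,\qquad|t|<\frac\pi2.\tag{7}$$

*Step 1: a function vanishing on the design.* Fix $t$ and write $q(t+z)=\sum_uc_ue^{iuz}$. Then

$$g(z)=q(t+z)\frac{\sin z}z=\int\hat g(\omega)e^{i\omega z}d\omega,\qquad\hat g=\frac12\sum_uc_u\mathbf 1_{[u-1,u+1]}.$$

For $u,v\in[-1,1]$, the integral of $|\omega|$ over $[u-1,u+1]\cap[v-1,v+1]$ is $1-|u-v|+(u^2+v^2)/2$. Hence

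$$Q(t)\stackrel{\rm def}=4\int|\omega||\hat g|^2d\omega=q^2(t)-q(t)q''(t)-\sum_{u,v}c_u\bar c_v|u-v|.\tag{8}$$

Also $\int|\hat g|^2\le1/2$, by Parseval's identity and $|q|\le1$.

Since $g(X_k-t)=0$ at every observation point, any finite set of weights satisfies

$$q(t)=\int\hat g(\omega)\Big[1-\sum_kw_ke^{i\omega(X_k-t)}\Big]d\omega.$$

The Cauchy–Schwarz inequality and (1) give $q^2(t)\le\sigma^2(t)[Q(t)+2\varepsilon]$. Therefore

$$\sigma^2(t)\ge2q(t)\cos t-Q(t)\cos^2t-2\varepsilon.\tag{9}$$

*Step 2: a formula for $Q$.* Let $0<|t|<\pi/2$, and write $s=\sin t$, $c=\cos t$. Formula (2) with $a(u)=u/2$ gives

$$\sum_k\frac{e^{i\omega(\pi k-t)}}{(\pi k-t)^2}=\frac1{s^2}-i\omega\frac cs-|\omega|,\qquad|\omega|\le2.$$

Take $\omega=u-v$, multiply by $c_u\bar c_v$ and sum. With (8) this yields

$$Q(t)=\sum_k\frac{q^2(\pi k)}{(\pi k-t)^2}-q\Big[\frac{c^2}{s^2}q-\frac{2c}sq'+q''\Big],\tag{10}$$

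where $q,q',q''$ are evaluated at $t$. The sum in (10) is at most $s^{-2}-\kappa$.

Define $H$ by $q(z)=\cos z+H(z)\sin z$. Direct differentiation shows that the bracket in (10) equals $(c-sH)/s^2+sH''$. Since $q=c+sH$, we obtain

$$Q(t)\le1-\kappa+H^2(t)-q(t)\,s\,H''(t).\tag{11}$$

*Step 3: the function $H$.* Since $q(0)=1$ and $q'(0)=0$, the function $H$ is regular at the origin and $H(0)=0$. At $\pi k$, $k\ne0$, it has at most a simple pole, with residue $-\mu_k$, where

$$\mu_k=1-(-1)^kq(\pi k)\in[0,2].$$

As $|q(z)|\le Ce^{|\operatorname{Im}z|}$, the function $H$ is uniformly bounded on the circles $|z|=\pi(j+1/2)$. Cauchy's partial fraction expansion therefore gives

$$H(z)=\sum_{k\ne0}\mu_k\Big[\frac1{\pi k-z}-\frac1{\pi k}\Big].$$

On $(-\pi/2,\pi/2)$ this has three consequences:

- $H$ is nondecreasing, so $sH(t)\ge0$;
- $H''$ is nondecreasing;
- $sH''(t)\ge-4\sum_{k\ge1}(\pi k)^{-3}>-1$, because only the terms with $kt<0$ are negative.

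Put $d=sH(t)=q(t)-c$. Then $0\le d\le1-c$, and so $H^2(t)=d^2/s^2\le d$. By (11),

$$\begin{aligned}2cq-c^2Q&\ge(1+\kappa)c^2+2cd-c^2H^2+c^2d\,sH''+c^3sH''\\&\ge(1+\kappa)c^2+2d(c-c^2)+c^3sH''\\&\ge(1+\kappa)\cos^2t+\cos^3t\,\sin t\;H''(t).\end{aligned}$$

By continuity this also holds at $t=0$. Add the inequalities for $t$ and $-t$. The last terms contribute $\cos^3t\,\sin t\,[H''(t)-H''(-t)]$, which is nonnegative. Together with (9), this proves (7).

*Step 4: conclusion.* Average (7) over $(-\pi/2,\pi/2)$, or take $t=0$, and let $\varepsilon\to0$. We get

$$r^{cell}\ge\frac{1+\kappa}2,\qquad r^{max}\ge1+\kappa$$

for $X+T\mathbb Z$, and hence for $X$.

Equality in either bound of the theorem forces $\kappa=0$. Then $1-q^2$ has a double zero at every point $\pi k$. The function $(1-q^2(z))/\sin^2z$ is entire and uniformly bounded on the circles used above, so it is constant. The constant is $1$, because $\min q^2=0$. Thus $q(z)=\cos z$, and its zero set $X+T\mathbb Z$ is a grid of step $\pi$. Conversely, such a grid gives equality by Theorem 1.

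Finally, choose a smooth nondecreasing $a$ that vanishes near $0$ and satisfies $a(u)+a(2-u)=1$ and $a'\le(1+\varepsilon)/2$. By (3), $\sigma(x)\le(1+\varepsilon)|\sin x|$. Lemma 1 with $\delta=0$ gives the two limits, since $\varepsilon$ is arbitrary. $\square$

## 5. Mean error over the interval

Theorem 2 finds one window with a large error. To bound the mean error we need a different process and a condition on the spacings.

**Theorem 3** *Let $m=1$. If the points of $X$ are at least $h/2$ apart, then*

$$r^{mean}(X)\ge\frac L2\Big(\frac h\pi\Big)^2,$$

*and equidistant designs attain this bound asymptotically. More generally, $r^{mean}(X)\ge(n_0/n)r_h$ whenever $X$ contains $n_0$ points that are at least $h/2$ apart.*

Put $F_0(\omega)=\frac12(1-|\omega|/2)_+$ and

$$R(x)=\int F_0(\omega)e^{i\omega x}d\omega=\frac{\sin^2x}{x^2},$$

$$M(x)=\int\frac{|\omega|}2F_0(\omega)e^{i\omega x}d\omega=\frac{\sin x\cos x}{x^3}-\frac{\cos^2x}{x^2}.$$

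Note that $M(0)=1/3$. For $|x|\ge\pi/2$, the function $M$ is positive only on short intervals. The next lemma controls their contribution.

**Lemma 2** *Let $t_i$ be finitely many points with $|t_i|\ge\pi/2$ and $|t_i-t_l|\ge\pi/2$ for $i\ne l$. Put*

$$s=\sum_iR(t_i),\qquad J=\sum_{i,l}R(t_i)R(t_l)M(t_i-t_l).$$

*Then $\sum_iR(t_i)M(t_i)\le J/(1+s)$.*

*Proof.* Since $J\ge0$, we may assume that $M(t_i)>0$ for some $i$.

*The left side.* For $t>0$ with $\sin t\ne0$ we have $M/R=\cot t\,(1/t-\cot t)$. Hence $RM\le1/(4t^6)$, and $M(t)>0$ exactly when $\tan t>t$. For $t\ge\pi/2$, this set consists of intervals $I_k$ of length less than $\pi/2$, with right endpoints $\tau_k=\pi(k+1/2)$, $k\ge1$.

The function $R$ decreases on $I_k$, so $R\ge\tau_k^{-2}$ there. For $t\in I_k$ we have $t(\tau_k-t)\le t\cot t<1$. Since $t>\tau_k/2$ and $0.95\cdot0.05\,\tau_k^2>1$, it follows that $t>0.95\tau_k$.

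Let $\tau$ be the smallest $\tau_k$ for which $I_k$ contains some $|t_i|$. Each of the intervals $\pm I_k$ contains at most one point. For $v=3/2,5/2,\dots$, convexity gives

$$\sum_{j\ge0}(v+j)^{-6}\le v^{-6}+\tfrac15(v+\tfrac12)^{-5}\le0.72\,v^{-5}.$$

Therefore

$$\sum_iR(t_i)M(t_i)\le\frac{0.72}{0.95^6}\cdot\frac1{2\pi\tau^5}\le\frac1{2\pi\tau^5}.\tag{12}$$

*The right side.* Let $B=\max_iR(t_i)=R(t_*)$. Then $B\ge\tau^{-2}$ and $|t_*|\le\tau$. The spacing condition gives

$$s\le2\sum_{k\ge1}\min\Big\{B,\frac4{\pi^2k^2}\Big\}\le\min\Big\{\frac43,\frac8\pi\sqrt B\Big\}.$$

It also gives $\sum_iR(t-t_i)\le2+4/3$ for every $t$. From $t^2\le2x^2+2(t-x)^2$ we get $t^2R(x)R(t-x)\le2R(x)+2R(t-x)$. Hence

$$\sum_iR(t_i)R(t-t_i)\le10/t^2.$$

Put $D=11\tau$ and

$$\phi(x)=R(x-t_*)-\tfrac12R(x-t_*-D)-\tfrac12R(x-t_*+D).$$

Since $|t_*\pm D|\ge10\tau$, we have $\sum_iR(t_i)\phi(t_i)\ge B-0.1\tau^{-2}\ge0.9B$. The Cauchy–Schwarz inequality in the frequency domain gives

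$$0.81B^2\le J\int\frac{2F_0(\omega)}{|\omega|}(1-\cos D\omega)^2d\omega=J\,[4\Lambda(2D)-\Lambda(4D)],$$

where

$$\Lambda(z)=\int_0^1\frac{1-v}v(1-\cos zv)\,dv=\int_0^z\frac{v-\sin v}{v^2}\,dv.$$

The function $\Lambda$ increases. Moreover $\Lambda(z)\le\log z$ for $z\ge2$, because $\Lambda(1)\le1/12$ and

$$\int_1^zv^{-2}\sin v\,dv\ge\tfrac12\sin1-\tfrac1\pi>\tfrac1{12}.$$

Thus $J\ge0.27B^2/\log(22\tau)$. Since $B^2/(1+8\sqrt B/\pi)$ increases with $B$,

$$\frac J{1+s}\ge\frac{0.27}{\tau^4\,(1+8/(\pi\tau))\log(22\tau)}.$$

In view of (12), it remains to check that

$$(1+8/(\pi\tau))\log(22\tau)\le0.54\,\pi\tau,\qquad\tau\ge3\pi/2.$$

At $\tau=3\pi/2$ the left side is below $7.2$ and the right side is above $7.9$. The ratio of the left side to the right side decreases in $\tau$. $\square$

*Proof of Theorem 3.* Since $-R''(0)=2/3$, the process with covariance $\frac32R$ belongs to $\mathscr F(1,1)$. Introduce the matrices $G=(R(X_i-X_j))$ and $\mathsf M=(M(X_i-X_j))$, and the vector $v_x=(R(x-X_j))$. Every estimate satisfies

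$$\sigma^2(x)\ge\tfrac32\big(1-v_x^\top G^{-1}v_x\big).$$

By Parseval's identity, $\int_{\mathbb R}v_xv_x^\top dx=\pi(G-\mathsf M)$. Therefore

$$r^{mean}(X)\ge\frac3{2n}\operatorname{tr}(G^{-1}\mathsf M).\tag{13}$$

The trace in (13) is the trace of multiplication by $|\omega|/2$, compressed to the span of the functions $e^{i\omega X_j}$ in $L_2(F_0)$. It cannot decrease when points are added. So it suffices to show that the trace is at least $n_0/3$ for $n_0$ points that are at least $\pi/2$ apart.

For such points write $G=I+W$ and $s_j=\sum_iW_{ij}$. The entries of $W$ are nonnegative, so $\operatorname{diag}(1+s_j)-G$ is diagonally dominant and positive semidefinite. Hence $G^{-1}\succeq\operatorname{diag}(1+s_j)^{-1}$. Using $G^{-1}=I-W+WG^{-1}W$ and $\mathsf M\succeq0$, we get

$$\operatorname{tr}(G^{-1}\mathsf M)\ge\frac{n_0}3+\sum_j\Big[\frac{(W\mathsf MW)_{jj}}{1+s_j}-(W\mathsf M)_{jj}\Big].$$

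Each bracket is nonnegative by Lemma 2, applied to $t_i=X_i-X_j$, $i\ne j$.

The asymptotic upper bound follows from Lemma 1, as in Step 4 of the proof of Theorem 2. $\square$

## 6. Interpolation of smoother processes

For $m\ge2$, the bound $\beta(\omega)\le\omega^m$ is strict at every positive frequency except $\omega=1$. This leaves room for a correction of the weights that recovers part of the component $\sin x$ from slightly displaced nodes.

**Theorem 4** *Let $m\ge2$ and $\varepsilon>0$. There are $\theta=\theta(m,\varepsilon)<1$ and designs $X^n$ of $n$ points such that, for all large $n$,*

$$r^{cell}(X^n)\le\theta r_h,\qquad r^{mean}(X^n)\le\theta r_h,\qquad r^{max}(X^n)\le2\theta r_h.$$

*The design $X^n$ is obtained from an equidistant grid of step $h(1+o(1))$ by moving each node by at most $\varepsilon h$.*

We use the Rudin–Shapiro polynomials [8]. For every power of two $N$, there is a polynomial $V_N$ of degree $N-1$ with coefficients $\pm1$ such that $|V_N|\le\sqrt{2N}$ on the unit circle.

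*Proof.* Take $K$ and $\beta$ from the proof of Theorem 1. By the listed properties of $\beta$, and because $m\ge2$, there is $\eta>0$ with

$$2\eta|\sin\pi\omega|^m\le\omega^m-\beta(\omega),\qquad\omega\ge0.\tag{14}$$

By Lemma 1, the weights $K(x-\pi k)$ satisfy $|\Delta(K)|\le C_1\delta\omega^m$. The constant $C_1>0$ does not depend on how the nodes are displaced.

Define real numbers $b_k$ by

$$\sum_kb_kz^k=\eta\Big(\frac{1-z^2}2\Big)^m\frac{V_N(z^{2m+1})}{\sqrt{2N}}.$$

They vanish outside $0\le k<\ell$, where $\ell=(2m+1)N$, and they annihilate polynomials of degree less than $m$. With $\hat b(\omega)=\sum b_ke^{i\pi k\omega}$,

$$|\hat b(\omega)|\le\eta|\sin\pi\omega|^m,\qquad A\stackrel{\rm def}=\sum_k|b_k|=\eta\sqrt{N/2}.$$

Fix $N$ so large that $A\ge8C_1$. Put $\xi_k=(-1)^k\operatorname{sign}b_k$ for $0\le k<\ell$, extend this sequence with period $\ell$, and set

$$X_k=\pi k+\delta\xi_k.$$

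For $x\in[0,\pi\ell)$ use the estimate (5) with

$$w_k(x)=K(x-\pi k)+b_k\sin x,$$

and extend it to other $x$ by periodicity of the design. Conditions (4) hold. By stationarity it suffices to consider $x\in[0,\pi\ell)$, and all bounds below are uniform in such $x$.

Lemma 1 gives

$$e_x(\omega)=[Z-\Delta(b)]\sin x-\Delta(K),$$

where $Z=e_x^0(\omega)/\sin x$ is extended by continuity in $x$. By (3) and (14),

$$|Z|\le\tfrac12[\omega^m+\beta(\omega)]\le\omega^m.\tag{15}$$

Consider first $\omega$ near $1$. By (2),

$$Z=2i\,a(\omega)e^{i(\omega-1)x}-\hat b(\omega)=i+O(|\omega-1|).$$

When $\omega=1$ and $\delta=0$, the polynomial $P_xe^{i\omega\cdot}$ is real. Hence, for $0\le k<\ell$ and $t$ between $\pi k$ and $X_k$,

$$\operatorname{Im}\rho'(t)=(-1)^k+O(|\omega-1|+\delta).$$

It follows that $\operatorname{Im}\Delta(b)=A\delta+O(\delta|\omega-1|+\delta^2)$. Also $\Delta(b)=O(\delta)$. Thus

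$$|Z-\Delta(b)|^2\le\omega^{2m}-2A\delta+O(\delta|\omega-1|+\delta^2).$$

Consequently there is a neighbourhood $U$ of $1$ such that, for all small $\delta$ and all $\omega\in U$,

$$|Z-\Delta(b)|\le(1-A\delta/2)\,\omega^m.\tag{16}$$

Outside $U$, the supremum of $\beta(\omega)/\omega^m$ is less than $1$, and $|\Delta(b)|\le C\delta\omega^m$ by (6). So (15) shows that (16) holds for all $\omega\ge0$ once $\delta$ is small enough.

Fix such a $\delta<\min\{\varepsilon,1,1/(4C_1)\}$. We have proved that

$$\sigma(x)\le(1-4C_1\delta)|\sin x|+C_1\delta$$

on the whole class. Lemma 1(ii) gives the theorem with any $\theta\in\big((1-2C_1\delta)^2,1\big)$. $\square$

## 7. Conclusion

The constant $\frac L2(h/\pi)^{2m}$ is asymptotically the smallest worst-cell error over all designs and all estimates exactly when $m=1$. The same is true of the constant $L(h/\pi)^{2m}$ for the largest pointwise error. For $m=1$, the equidistant grid is the only optimal periodic design under either criterion.

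Two questions are not settled here. For $m=1$, we do not know whether the spacing condition in Theorem 3 can be removed. For $m\ge2$, we have shown that the optimal constants are smaller than those of the grid, but we have not computed them.
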